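# A Best-of-Both-Worlds Policy for Matroid Semi-Bandits with Complexity Nearly Linear in the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

In a matroid semi-bandit, a learner repeatedly selects a base of $m$ arms out of $d$ and observes the losses of those arms. Several policies achieve optimal regret against adversarial losses together with logarithmic regret against stochastic ones. They process all $d$ arms in every round, although the action and the feedback involve only $m$. Sublinear time has been obtained for a few matroid classes, under the assumption that the losses are stochastic.

We give a policy for every matroid whose first $T$ rounds cost $\tilde O(d+mT)$ operations and independence tests. Its regret is $O(\sqrt{mdT})$ against adversarial losses, with no logarithmic factor, and $O(\sum_i \log T/\Delta_i+md/\Delta_{\min})$ against stochastic losses with gaps $\Delta_i$. The amortized cost of a round is therefore within a polylogarithmic factor of the cost of writing down the action. The policy draws its action from a small random pool of arms, and it estimates the losses without computing selection probabilities or using geometric resampling.

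## 1 Introduction

Many sequential decision problems ask for a small set of items from a large catalog: $m$ advertisements, a fixed number of products per category, or a spanning tree of a network. In these examples the feasible sets are the bases of a matroid. When the learner observes the loss of each selected item and of no other, the problem is called a *matroid semi-bandit* [16].

The achievable regret is well understood. With $d$ arms and rank $m\le d/2$, the worst case over matroids and loss sequences is of order $\sqrt{mdT}$ for large $T$ [3]. With i.i.d. losses it is of order $\sum_i\log T/\Delta_i$ [16, 20]. *Best-of-both-worlds* policies adapt to the two regimes without being told which one they face [6, 7, 24].

**Limitation of the prior work.** These policies solve a convex program in $d$ variables, or perturb and rank all $d$ arms, in every round. This is wasteful when $d\gg m$. Tzeng, Ohsaka and Ariu [22] raised the question of sublinear time and answered it for four matroid classes. Their policy uses confidence bounds and has no guarantee against adversarial losses. To our knowledge, it was open whether optimal adversarial regret is compatible with sublinear time, even for spanning trees. For general matroids, sublinear time was open in the stochastic regime as well.

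*Table 1. Regret guarantees and complexity. $\tilde O$ hides powers of $\log(dT)$.*

| Paper | Matroids | Adversarial | Stochastic | Cost per round |
|---|---|---|---|---|
| Zimmert et al. [24] | uniform | yes | yes | $\Omega(d)$ |
| Chen et al. [7] | uniform | yes | yes | $O(md\log(ed/m))$ |
| Chen and Honda [6] | all | yes | yes | polynomial |
| Tzeng et al. [22] | uniform, partition, graphic | no | yes | $\tilde O(m)$ |
| Tzeng et al. [22] | transversal | no | yes | $\tilde O(m\sqrt d)$ |
| This paper | all | yes | yes | $\tilde O(m)$, amortized |

**Contributions.** We settle both questions with a single policy.

- For every matroid given by an independence oracle, we obtain regret $O(\sqrt{mdT})$ at an amortized cost of $\tilde O(m)$ per round. For spanning trees, the actual time per round is nearly linear in the number of vertices, however dense the graph.
- The same policy has logarithmic regret on stochastic losses, and it tolerates corruption.
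- We introduce a loss estimator for perturbation-based policies that uses polylogarithmically many draws, shared by all selected arms. Its variance can be large for individual arms, but a matroid contraction argument shows that this costs only a constant factor in the regret.

**Roadmap.** Section 2 defines the problem and describes the obstacles. Section 3 presents the policy and the main theorem. Sections 4 and 5 develop its two components and bound the running time. Sections 6 and 7 cover related work and remaining questions. Appendix A proves the regret bounds.

## 2 Background and motivation

### 2.1 Matroid semi-bandits

We are given a matroid of rank $m$ on $[d]$ in which every arm belongs to some base. In round $t$, the environment fixes $\ell_t\in[0,1]^d$, possibly depending on the past. The learner selects a base $A_t$ and observes $\ell_{t,i}$ for $i\in A_t$. Writing $v(A)=\sum_{i\in A}v_i$, the (pseudo-)regret is

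$$R_T=\max_{A\text{ base}}\ \mathbb E\sum_{t=1}^T\big(\ell_t(A_t)-\ell_t(A)\big).$$

Arms that belong to every base can be found once (Sec. 5.3) and set aside. We assume that there are none, so $1\le m<d$.

**Stochastic losses.** Following [26], we consider environments for which there are a base $A^*$, gaps $\Delta_i\in(0,1]$ and a number $\mathcal C\ge0$ such that

$$R_T\ \ge\ \mathbb E\sum_{t=1}^T\sum_{i\in A_t\setminus A^*}\Delta_i-\mathcal C. \tag{1}$$

This covers i.i.d. loss vectors with mean $\bar\ell$ and a unique optimal base $A^*$. For $i\notin A^*$, let $C_i\subseteq A^*$ be such that $C_i\cup\{i\}$ is a circuit, and set $\Delta_i=\bar\ell_i-\max_{j\in C_i}\bar\ell_j$. For each base $A$ there is a bijection $\pi:A\setminus A^*\to A^*\setminus A$ with $\pi(i)\in C_i$ [4]. Hence (1) holds with $\mathcal C=0$. Positive values of $\mathcal C$ model corrupted losses.

**Cost model.** Real arithmetic, $\exp$, $\log$ and drawing a uniform random number have unit cost. An independence test on at most $m+1$ arms counts as one operation. For uniform, partition and graphic matroids, our bounds hold without this oracle.

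### 2.2 Motivation

Follow the Perturbed Leader (FTPL) adds random noise to the estimated cumulative losses and runs the greedy algorithm. A natural way to save time is to freeze the estimates for about $d/m$ rounds, so that a pass over all arms becomes affordable once per phase. Three obstacles remain.

**Stale estimates.** The Fréchet noise that gives optimal regret [12] makes the policy react quickly to the losses of the leading arms, so freezing is expensive. We lower this sensitivity by changing the lower part of the noise distribution.

**Sampling complexity.** To explore enough, each round of a phase needs a fresh action. A fresh perturbation involves all $d$ arms.

**Estimation complexity.** Importance weighting requires the selection probabilities, which FTPL does not provide. Geometric resampling [17] redraws the perturbation until each selected arm reappears. This can take on the order of $d$ draws per round.

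## 3 Solution overview

**Perturbation.** Let

$$N=d/m,\qquad \Lambda=1+\ln N,\qquad B=\lceil N/\Lambda\rceil,\qquad q(u)=1-e^{-u}.$$

Since $1\le\Lambda\le N$, we have $B\Lambda\le 2N$ and $mB\le2d$. With $u_0=\Lambda^2/(4N)$, define

$$\psi(u)=\begin{cases}(Nu)^{-1/2},&0<u\le u_0,\\ \big(2-\ln(u/u_0)\big)/\Lambda,&u>u_0.\end{cases}$$

This is a decreasing $C^1$ bijection from $(0,\infty)$ to $\mathbb R$. Its inverse $\varphi$ is explicit, and we set $\varphi(-\infty)=\infty$. Direct computation gives

$$h(u):=\frac{-1}{u\psi'(u)}=\min\{2\sqrt{Nu},\Lambda\},\qquad -2-u\le\psi(u)\le(Nu)^{-1/2}. \tag{2}$$

Given a state $\theta\in\mathbb R^d$, arm $i$ receives an independent *clock* $E_i\sim\mathrm{Exp}(1)$ and the weight $W_i=\psi(E_i)-\theta_i$. Ties have probability zero and are ignored.

**Thresholds.** For a spanning set $P\subseteq[d]$, let $\mathrm{Greedy}(P)$ be its maximum-weight base. For any arm $i$, define

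$$\tau_i(P)=\sup\big\{\tau: i\in\mathrm{span}\{j\in P\setminus\{i\}:W_j\ge\tau\}\big\},\qquad U_i(P)=\varphi(\tau_i(P)+\theta_i).$$

The threshold $U_i(P)$ does not involve $E_i$. The greedy algorithm accepts an arm exactly when the heavier arms do not span it, so

$$i\in\mathrm{Greedy}(P)\iff i\in P\text{ and }E_i<U_i(P). \tag{3}$$

We call $A(\theta)=\mathrm{Greedy}([d])$ the *ideal action* and write $U_i=U_i([d])$. Its marginals are $x_i(\theta)=\mathbb E\,q(U_i)$, and they sum to $m$. Two monotonicity properties follow from the definition: $U_i(P)\ge U_i$, and $x_i$ is nondecreasing in $\theta_j$ for $j\ne i$.

**Phases.** Phase $r=1,2,\dots$ lasts $B$ rounds and uses the parameters

$$t_r=N+rB,\quad \eta_r=(Nt_r)^{-1/2},\quad b_r=4\lceil\log_2(dt_r)\rceil,\quad \gamma_r=2^{-b_r/2},\quad n_r=8b_r^4.$$

We omit $r$ within a phase. Note that $\eta\le1/N$, $b\ge\max\{12,\Lambda\}$, $b^3<2^b$ and $\gamma\le\min\{(dt_r)^{-2},1/b\}$.

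> **Algorithm 1: Pooled FTPL.** Set $L=0$ and fix a base $A_0$. In each phase:
>
> 1. Set $\theta=\eta L$ and compute caps $c_1,\dots,c_d$ with Algorithm 2.
> 2. In each round $t$ of the phase:
>    - Draw $n$ independent pools $P^1,\dots,P^n$, each distributed as $\{i:E_i\le c_i\}$, together with the clocks of their members.
>    - Play $A_t=\mathrm{Greedy}(P^J)$, where $J$ is uniform in $[n]$.
>    - For $i\in A_t$, compute $\bar p_i=\frac1n\sum_{s=1}^n q\big(\min\{U_i(P^s),c_i\}\big)$ and add $\hat\ell_{t,i}=\ell_{t,i}/(\bar p_i+\gamma)$ to $L_i$. All other $\hat\ell_{t,i}$ are zero.

**Theorem 1.** *For every matroid and every $T\ge2$, Algorithm 1 has the following guarantees, with absolute constants.*

*(a) The first $T$ rounds take $O\big(d\log^2(dT)+mT\log^7(dT)\big)$ operations in expectation.*

*(b) $R_T=O(\sqrt{mdT})$.*

*(c) If (1) holds, then $R_T=O(Q+\sqrt{Q\mathcal C})$, where $Q=\sum_{i\notin A^*}\frac{\log T}{\Delta_i}+\frac{md}{\Delta_{\min}}$.*

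The policy does not need to know $T$, the gaps or $\mathcal C$. Part (a) is proved in Sec. 5.3, and parts (b) and (c) in Appendix A. In the next two sections the state $\theta$ is fixed.

## 4 Drawing the Action

### 4.1 Pools: Main Idea

By (3), an arm matters only if its clock is below its threshold. If $c_i$ exceeds $U_i$ with high probability, clocks above $c_i$ need not be generated. We look for such caps with a small sum.

For $w\in[0,\infty)^d$, let $S(w)$ contain each arm $j$ independently with probability $q(w_j)$. Define

$$\Gamma_i(w)=\Pr\big[i\notin\mathrm{span}(S(w)\setminus\{i\})\big],\qquad f_{ij}(u)=\varphi(\psi(u)+\theta_j-\theta_i),$$

and write $f_i(u)=(f_{ij}(u))_{j\in[d]}$.

**Lemma 2.**

*(i) $\Gamma_i$ is nonincreasing, and $\Gamma_i(w+w')\le\Gamma_i(w)\Gamma_i(w')$.*

*(ii) $G_i(u):=\Pr[U_i>u]$ equals $\Gamma_i(f_i(u))$.*

*(iii) Each $f_{ij}$ is increasing. If $\theta_j\ge\theta_i$, then $f_{ij}(u)\le u$. If $\theta_j\le\theta_i$, then $f_{ij}(u)/u$ is at least $1$ and nondecreasing.*

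*Proof.* (i) The set $S(w+w')$ is distributed as the union of independent copies of $S(w)$ and $S(w')$. If the union does not span $i$, neither part does.

(ii) We have $U_i>u$ exactly when $i$ is not spanned by the other arms of weight at least $\psi(u)-\theta_i$. These are the arms with $E_j\le f_{ij}(u)$.

(iii) Monotonicity and the comparisons with $u$ hold because $\psi$ and $\varphi$ decrease. Differentiating $\psi(f_{ij}(u))=\psi(u)+\theta_j-\theta_i$ gives $d\ln f_{ij}/d\ln u=h(f_{ij}(u))/h(u)$. This is at least $1$ when $f_{ij}(u)\ge u$. ∎

A *thinned draw* uses the clocks $bE_j$ in place of $E_j$. Its thresholds $U_i'$ satisfy $\Pr[U_i'>u]=\Gamma_i(f_i(u)/b)$. This function and $G_i$ are continuous. They decrease from $1$ to $0$, because each arm lies in some base but not in all. We can therefore choose quantiles $\mu_i,a_i,\nu_i$ with

$$G_i(\mu_i)=\tfrac12,\qquad G_i(a_i)=b^{-3},\qquad \Pr[U'_i>\nu_i]=\tfrac12.$$

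They are used only in the analysis. Lemma 2(i) gives

$$G_i(\nu_i)\le2^{-b}=\gamma^2,\qquad\text{and hence}\qquad \mu_i\le a_i\le\nu_i. \tag{4}$$

A median of the thinned threshold is thus a high-probability bound on the true threshold.

### 4.2 Pools: The Algorithm

> **Algorithm 2: Setting the caps.**
>
> 1. Make $b$ independent thinned draws on all arms. Let $\hat\nu_i$ be the largest of the $b$ thresholds of arm $i$.
> 2. Set $c_i=\infty$ if $i\in A_0$ or $\hat\nu_i\ge1$, and $c_i=\hat\nu_i$ otherwise.
> 3. Place intervals of the finite lengths $c_i$ end to end, and store their endpoints.

To draw a pool, we run a unit-rate Poisson process along the intervals and locate each point by binary search. An arm joins the pool if its interval contains a point, and its clock is the offset of the first such point. Arms with $c_i=\infty$ always join, with fresh clocks. The pool has the required distribution and contains the base $A_0$. The expected cost is $O(\log d)\sum_i\min\{c_i,1\}$.

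In the analysis, we regard each pool as obtained from a full vector of clocks. We call the caps *valid* if $c_i\ge\nu_i$ for all $i$.

**Lemma 3.** *The caps are valid with probability at least $1-d\gamma^2$. Given valid caps, $\mathrm{Greedy}(P)=A(\theta)$ with probability at least $1-d\gamma^2$. Moreover, $\mathbb E\sum_i\min\{c_i,1\}\le3b^2m$.*

*Proof.* The first claim follows from $\Pr[\hat\nu_i<\nu_i]\le2^{-b}$. For valid caps, (4) shows that $U_i\le c_i$ for all $i$, except with probability $d\gamma^2$. In that case (3) gives $A(\theta)\subseteq P$, which proves the second claim.

A thinned draw selects $m$ arms, so $\sum_i\mathbb E\,q(U_i'/b)=m$. Also, $\min\{u,1\}\le2q(u)\le2b\,q(u/b)$. Bounding the maximum of the $b$ draws by their sum gives $\mathbb E\sum_i\min\{c_i,1\}\le m+2b^2m$. ∎

## 5 Estimating the Losses

### 5.1 Conditioning on the Other Arms

Condition on the clocks of all arms other than $i$, in all $n$ draws. By (3), the probability that $i$ is played is then exactly $\bar p_i$. This is why $\bar p_i$ can replace the unknown marginal.

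Fix the caps and define

$$V_i=\mathbb E\frac1{\bar p_i+\gamma},\qquad \tilde U_i=\min\{U_i,a_i\},\qquad \tilde x_i=\mathbb E\,q(\tilde U_i).$$

Given the past, the caps and $\ell_t$, we obtain

$$\mathbb E\,\hat\ell_{t,i}=\ell_{t,i}(1-\gamma V_i)\le\ell_{t,i},\qquad \mathbb E\,\hat\ell_{t,i}^2\le V_i. \tag{5}$$

Since $a_i\ge\mu_i$, we also have

$$x_i\ge\tilde x_i\ge q(\mu_i)/2. \tag{6}$$

**Lemma 4.** *For valid caps, $\Pr[\bar p_i<\tilde x_i/2]\le\gamma^2$ and $V_i\le3/(\tilde x_i+\gamma)$.*

*Proof.* We have $U_i(P)\ge U_i$ and $c_i\ge a_i$. So $\bar p_i$ is at least the average of $n$ independent copies of $q(\tilde U_i)$. The variable $q(\tilde U_i)/q(a_i)$ lies in $[0,1]$ and has mean at least $b^{-3}$. The Chernoff bound gives failure probability at most $e^{-n/(8b^3)}=e^{-b}\le\gamma^2$. Hence $V_i\le2/(\tilde x_i+\gamma)+\gamma\le3/(\tilde x_i+\gamma)$. ∎

### 5.2 Rare Selections

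Exact importance weighting would give $1/x_i$ in Lemma 4. Our bound is much worse for an arm that owes most of its selections to rare draws in which its competitors are weak. The probability mass missed by $\tilde x_i$ is at most

$$\rho_i=\mathbb E\big[q(U_i)\mathbf 1\{U_i>a_i\}\big].$$

The next lemma shows that this mass is small relative to $\tilde x_i+\gamma$ on average over the arms. The reason is that adding a small random set would displace the problematic arms from the greedy base, whereas adding $k$ arms can displace at most $k$.

**Lemma 5.** $\displaystyle\sum_i\frac{\rho_i}{\tilde x_i+\gamma}=O(d/b)$.

*Proof.* We first show that, for every $\mu>0$,

$$\sum_{i:\,\mu_i\le\mu}q(\nu_i)\le10\,bd\mu. \tag{7}$$

Make a thinned draw, and let $H_i$ be the set of arms heavier than $i$. Independently, draw $R=S(2\mu\mathbf 1)$. Call $i$ *displaced* if it lies in $\mathrm{span}(H_i\cup R)$ but not in $\mathrm{span}(H_i)$. Exactly $m$ arms satisfy $i\notin\mathrm{span}(H_i)$, and exactly $m-\mathrm{rank}(R)$ satisfy $i\notin\mathrm{span}(H_i\cup R)$. The expected number of displaced arms is therefore $\mathbb E\,\mathrm{rank}(R)\le2d\mu$.

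Take $i$ with $\mu_i\le\mu$, and condition on its thinned clock having a value $u\in[2b\mu,\nu_i]$. Then $i\notin\mathrm{span}(H_i)$ with probability at least $1/2$. By Lemma 2(iii), every $j$ satisfies either $f_{ij}(u)\ge2bf_{ij}(\mu)$ or $f_{ij}(\mu)\le\mu$. Thus $f_i(u)/b+2\mu\mathbf 1\ge2f_i(\mu)$ coordinatewise, and

$$\Pr[i\notin\mathrm{span}(H_i\cup R)\mid u]\le\Gamma_i(2f_i(\mu))\le G_i(\mu)^2\le\tfrac14.$$

So $i$ is displaced with conditional probability at least $1/4$. Its thinned clock lies in $[2b\mu,\nu_i]$ with probability at least $q(\nu_i/b)-2\mu$. Summing over $i$ gives $\sum_{i:\mu_i\le\mu}q(\nu_i/b)\le10d\mu$. Since $q(\nu)\le b\,q(\nu/b)$, this proves (7).

Next, split the sum $\sum_iq(\nu_i)/(q(\mu_i)+\gamma)$ according to $\mu_i$.

- Arms with $\mu_i>1$ contribute at most $2d$.
- Arms with $\mu_i\le\gamma$ contribute at most $10bd$, by (7).
- For each integer $0\le k<b/2$, arms with $\mu_i\in(2^{-k-1},2^{-k}]$ have $q(\mu_i)\ge2^{-k-2}$. By (7), they contribute at most $40bd$.

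The sum is therefore $O(b^2d)$. Finally, (4) gives $\rho_i\le b^{-3}q(\nu_i)+\gamma^2$. Using (6), the sum in the statement is at most $O(d/b)+d\gamma=O(d/b)$. ∎

### 5.3 Time Complexity

*Proof of Theorem 1(a).* Let $P$ be a weighted spanning set and $I$ any set of arms. We claim that $D=\mathrm{Greedy}(P)$ and all $\tau_i(P)$ for $i\in I$ can be computed in $O((|P|+|I|)\log d)$ operations.

The base $D$ needs one sort and $|P|$ independence tests. For $i\notin D$, the value $\tau_i(P)$ is the last weight in the shortest prefix of the sorted base that spans $i$. Binary search finds this prefix.

For $i\in D$, the value $\tau_i(P)$ is the largest weight of an arm $j\in P\setminus D$ whose circuit in $D\cup\{j\}$ contains $i$, or $-\infty$ if there is none. Scan the arms $j$ by decreasing weight, and keep the set $X\subseteq D$ of arms that have no value yet. A set $X'\subseteq X$ meets the circuit of $j$ exactly when $(D\setminus X')\cup\{j\}$ is independent. While $X$ meets the circuit, find a member of the intersection by bisection, give it the value $W_j$, and remove it from $X$. This takes $O(|P|+m\log d)$ tests in total, which proves the claim. With $P=[d]$, the arms that receive $-\infty$ are those in every base.

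For uniform and partition matroids, the values $\tau_i(P)$ are order statistics within each part. For graphic matroids, they are given by spanning-tree sensitivity analysis [21], after adding the edges of $I\setminus P$ with weight $-\infty$. The claim then holds without an oracle.

Algorithm 2 costs $O(bd\log d)$ and runs at most $1+T\Lambda/N$ times. By Lemma 3, a round costs $O(n\cdot b^2m\log d)$ in expectation. Since $n=8b^4$ and $b=O(\log(dT))$, the bound follows. ∎

## 6 Related work

The closest works are [22] for running time and [6, 7] for regret. Our contribution is the complexity at which the regret rates are attained, and the proofs use no result from these three papers. For $m=1$, Sato and Ito [18] give constant-time implementations of EXP3, whose regret carries an extra factor $\sqrt{\log d}$.

The analysis of FTPL through potentials and hazard rates is due to Abernethy et al. [1]. Honda et al. [12] proved that Fréchet noise is optimal in both regimes for $m=1$. Lemma 7 below is a matroid counterpart of their bound in terms of an arm's position in the loss order. Truncating $h$ at $\Lambda$ is the perturbation analogue of the hybrid regularizer of Zimmert and Seldin for delayed feedback [25]. We also use their self-bounding argument [26] and the implicit exploration term of Kocák et al. [15].

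Amortizing a linear-time update over a batch with a frozen state is used in no-regret caching [5, 19]. Carra and Neglia [5] also use Poisson sampling to select items without writing out their marginals, in a full-information setting with a soft cardinality constraint.

The size bound in Lemma 3 is a form of the sampling lemma for spanning trees and matroids [13, 14], and it is related to domain sparsification [2]. Conditioning an importance weight on the other items' clocks comes from priority and bottom-$k$ sampling [8, 9]. Averaging these conditional probabilities over several draws is the balance heuristic of multiple importance sampling [23].

## 7 Conclusions and perspectives

For every matroid, optimal worst-case regret and logarithmic stochastic regret can be obtained together at an amortized cost nearly linear in the size of the action.

The result is asymptotic: we have not optimized the constants or the power of the logarithm, and we report no experiments. It would be useful to make the time bound hold in every round, and to reduce the additive term $md/\Delta_{\min}$. Matchings and paths appear to need other methods, because increasing the loss of one arm can then lower the selection probability of another.

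## Appendix A. Proof of Theorem 1(b) and (c)

We write $\lesssim$ for inequality up to an absolute constant. Fix a reference base $A^*$, which is the base in (1) for part (c) and arbitrary for part (b). Define the sets $C_i$ as in Sec. 2.1.

Let $\chi(z)=z\ln(e/z)$ on $[0,1]$ and $\chi(z)=1$ for $z>1$. This function is concave and nondecreasing, with $\chi(0)=0$. For a state $\theta$, define

$$y=\sum_{i\notin A^*}x_i=\sum_{i\in A^*}(1-x_i),\qquad M=\sqrt N\sum_{i\notin A^*}\sqrt{x_i}+d\,\chi(y).$$

By Cauchy–Schwarz, $M\le2d$. Also, $\Pr[A(\theta)\ne A^*]\le y$. We will show that each round contributes $O(\eta M)$ to the regret, apart from summable errors.

### A.1 Regret decomposition

Let $L_r$ be the value of $L$ at the start of phase $r$, and let $v_r=L_{r+1}-L_r\ge0$. Let $x_r$ and $M_r$ correspond to the state $\theta_r=\eta_rL_r$. Define the stability term

$$S_r=\frac1{\eta_r}\sum_i\int_0^{\eta_rv_{r,i}}\big(x_i(\theta_r)-x_i(\theta_r+s\mathbf e_i)\big)\,ds\ \le\ \langle x_r,v_r\rangle.$$

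**Lemma 6.** *For every base $A$ and any number of phases,*

$$\sum_r\big(\langle x_r,v_r\rangle-v_r(A)\big)\le6d+\sum_r\big(3B\eta_rM_r+S_r\big).$$

*Proof.* Let $Z_i=\psi(E_i)$ and

$$F(L,\eta)=\mathbb E\max_{A'\text{ base}}\Big[\frac{Z(A')-Z(A^*)}{\eta}-L(A')\Big].$$

All bases have the same expected noise, so $F(L,\eta)\ge-L(A)$. Moreover, $\partial F/\partial L_i=-x_i(\eta L)$. Increase the coordinates of $L_r$ one at a time. Since $x_i$ is nondecreasing in the other coordinates,

$$F(L_{r+1},\eta_r)-F(L_r,\eta_r)\le-\langle x_r,v_r\rangle+S_r.$$

Let $\Pi_r=\mathbb E[Z(A(\theta_r))-Z(A^*)]$ and $\eta_0=1/N$. Using the maximizer for $\eta_r$ in both terms gives

$$F(L_r,\eta_r)-F(L_r,\eta_{r-1})\le(\eta_r^{-1}-\eta_{r-1}^{-1})\,\Pi_r.$$

Here $0\le\eta_r^{-1}-\eta_{r-1}^{-1}\le BN\eta_r$, and $F(0,\eta_0)=N\Pi_1$. The lemma follows by telescoping once we show $N\Pi_r\le3M_r$.

Let $\mathcal E$ be an event of probability $z$. The variable $q(E_i)$ is uniform on $(0,1)$ and at most $E_i$. By (2) and the rearrangement inequality [11],

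$$\mathbb E[Z_i\mathbf 1_{\mathcal E}]\le\int_0^z(Nw)^{-1/2}dw=2\sqrt{z/N},\qquad -\mathbb E[Z_i\mathbf 1_{\mathcal E}]\le2z+\int_0^z\ln\tfrac1w\,dw\le3\chi(z).$$

Apply the first bound to $\{i\in A(\theta_r)\}$ for $i\notin A^*$. Apply the second to $\{i\notin A(\theta_r)\}$ for $i\in A^*$, where $z\le y$. This gives $\Pi_r\le2N^{-1/2}\sum_{i\notin A^*}\sqrt{x_i}+3m\chi(y)$, as required. ∎

### A.2 Stability

Fix a phase, its state and valid caps. Increasing $\theta_i$ by $s$ changes $U_i$ to a value $U_i(s)$ with $\frac{d}{ds}\ln U_i(s)=-h(U_i(s))$. The function $h$ is nondecreasing and at most $\Lambda$, and $q$ is concave with $q(0)=0$. For $s\ge0$ it follows that

$$q(U_i(s))\ge e^{-sh(U_i)}q(U_i),\qquad q(U_i(-s))\le e^{\Lambda s}q(U_i).$$

Setting $\kappa_i=\mathbb E[q(U_i)h(U_i)]\le\Lambda x_i$, we obtain

$$x_i(\theta)-x_i(\theta+s\mathbf e_i)\le s\kappa_i,\qquad x_i(\theta-s\mathbf e_i)\le e^{\Lambda s}x_i(\theta). \tag{8}$$

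By (5) and the tower rule, $\mathbb E\,v_i^2\le BV_i+B^2$. Let $S^{(i)}$ be the contribution of arm $i$ to $S$. Since $B\Lambda\le2N$,

$$\mathbb E\,S^{(i)}\le\tfrac\eta2\kappa_i\,\mathbb E\,v_i^2\le\eta B(\kappa_iV_i+Nx_i). \tag{9}$$

**Lemma 7.** *For valid caps, $\sum_i\kappa_iV_i\lesssim d$ and $\sum_ix_iV_i\lesssim d$.*

*Proof.* We have $x_i\le\tilde x_i+\rho_i$ and $\kappa_i\le\mathbb E[q(\tilde U_i)h(\tilde U_i)]+\Lambda\rho_i$, with $\Lambda\le b$. By Lemmas 4 and 5, it suffices to prove

$$\sum_i\frac{\mathbb E[q(\tilde U_i)h(\tilde U_i)]}{\tilde x_i}\le16d. \tag{10}$$

Order the arms by increasing $\theta_i$, and let $\mathbf 1_{<i}$ indicate the arms before $i$. Define

$$g_i(\lambda)=\Gamma_i(\lambda\mathbf 1_{<i}),\qquad \lambda_i=\inf\{\lambda:g_i(\lambda)\le1/2\}\in(0,\infty].$$

Adding the arms of $S(\lambda\mathbf 1)$ in this order shows that $q(\lambda)\sum_ig_i(\lambda)=\mathbb E\,\mathrm{rank}\,S(\lambda\mathbf 1)\le m$. Thus, for $\lambda\le1$, at most $4m/\lambda$ arms have $\lambda_i>\lambda$. Consequently,

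$$\sum_i\sqrt{\min\{\lambda_i,1\}}\le\int_0^\infty\min\{d,4m/s^2\}\,ds=4\sqrt{md}. \tag{11}$$

Suppose $\lambda_i\le1$. Lemma 2(iii) gives $f_i(u+\lambda_i)\ge f_i(u)+\lambda_i\mathbf 1_{<i}$, so $G_i(u+\lambda_i)\le G_i(u)/2$ by Lemma 2(i). The survival function $\tilde G$ of $\tilde U_i$ satisfies the same inequality, and therefore $\int_w^\infty\tilde G\le2\lambda_i\tilde G(w)$. Since $(uq(u))'\le2q(u)$,

$$\mathbb E[\tilde U_iq(\tilde U_i)]\le2\int_0^\infty q(u)\tilde G(u)\,du=2\int_0^\infty e^{-w}\int_w^\infty\tilde G(u)\,du\,dw\le4\lambda_i\tilde x_i.$$

By $h(u)\le2\sqrt{Nu}$ and Cauchy–Schwarz, $\mathbb E[q(\tilde U_i)h(\tilde U_i)]\le4\sqrt{N\lambda_i}\,\tilde x_i$.

If $\lambda_i>1$, we use $h\le\Lambda\le4\sqrt N$ instead. In both cases, the $i$-th term of (10) is at most $4\sqrt{N\min\{\lambda_i,1\}}$. Now (11) proves (10). ∎

**Lemma 8.** *For valid caps, $\mathbb E\,S\lesssim B(\eta M+d\gamma)$.*

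*Proof.* If $y>1/4$, then $M\ge d/4$, and the claim follows from (9) and Lemma 7. Assume $y\le1/4$. We use the fact that $A^*$ is the maximum-weight base exactly when $W_i<W_j$ for all $i\notin A^*$ and $j\in C_i$ [10].

*Arms outside $A^*$.* Let $i\notin A^*$. For $j\in C_i$ we have $\Pr[W_i>W_j]\le y<1/2$, so $\theta_j\le\theta_i$. Define

$$G^*(u)=\Pr[U_i(A^*)>u]\ge G_i(u).$$

This is $\Gamma_i$ evaluated at $f_i(u)$ with the coordinates outside $C_i$ set to zero. By Lemma 2(i) and (iii), $G^*(ku)\le G^*(u)^k$ for all integers $k\ge1$.

When $A(\theta)=A^*$, we have $U_i=U_i(A^*)$. Hence $G^*(\mu_i)\le1/2+y\le3/4$, and $G_i(k\mu_i)\le(3/4)^k$. It follows that

$$\kappa_i\le2\sqrt N\,\mathbb E\,U_i^{3/2}\lesssim\sqrt N\mu_i^{3/2}.$$

Since $x_i\le1/4$, (6) gives $\mu_i<1$, and then $x_i\ge\tilde x_i\ge\mu_i/4$. By Lemma 4, $\kappa_iV_i\lesssim\sqrt{N\mu_i}\lesssim\sqrt{Nx_i}$. Summing (9) over $i\notin A^*$ and using $Ny\le d\chi(y)$ gives $O(\eta BM)$.

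*Arms in $A^*$.* Let $i\in A^*$. We have $e^{-\mu_i}/2\le1-x_i\le1/4$, so (6) gives $\tilde x_i\ge1/4$. By Lemma 4, $v_i\le8B$ except with probability $B\gamma^2$. We always have $S^{(i)}\le v_i\le B/\gamma$. The exceptional events therefore contribute at most $mB^2\gamma\le2Bd\gamma$ in total.

When $v_i\le8B$, the integral defining $S^{(i)}$ involves only $s\le8\eta B\le16/\Lambda$. Let $z(s)=1-x_i(\theta+s\mathbf e_i)=\mathbb E\,e^{-U_i(s)}$. If lowering $W_i$ by $s$ makes $A^*$ non-optimal, then so does raising all weights outside $A^*$ by $s$. By monotonicity and (8),

$$z(s)\le\sum_{j\notin A^*}x_j(\theta-s\mathbf 1_{[d]\setminus A^*})\le\sum_{j\notin A^*}x_j(\theta-s\mathbf e_j)\le e^{16}y.$$

Using $ue^{-u}\le\chi(e^{-u})$ and Jensen's inequality,

$$z'(s)=\mathbb E\big[U_i(s)e^{-U_i(s)}h(U_i(s))\big]\le\Lambda\chi(z(s))\le e^{16}\Lambda\chi(y).$$

Thus $S^{(i)}\lesssim\eta B^2\Lambda\chi(y)$. Since $mB\Lambda\le2d$, the sum over $i\in A^*$ is $O(\eta Bd\chi(y))$. ∎

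### A.3 Completing the proof

An incomplete last phase costs at most $mB\le2d$. For a complete phase, let

$$Y_r=\sum_{t\text{ in phase }r}\ell_t(A_t)-\langle x_r,v_r\rangle+S_r.$$

We always have $Y_r\le mB$. By Lemma 3, invalid caps contribute at most $mBd\gamma^2\le Bd\gamma$ to $\mathbb E\,Y_r$. For valid caps, Lemma 3, (5) and Lemma 7 give, in each round,

$$\mathbb E\big[\ell_t(A_t)-\langle x_r,\hat\ell_t\rangle\big]\le md\gamma^2+\gamma\sum_ix_{r,i}V_i\lesssim d\gamma.$$

Together with Lemma 8, this shows $\mathbb E\,Y_r\lesssim B(\eta_r\mathbb E M_r+d\gamma_r)$.

By (5), $\mathbb E\,\hat\ell_t(A)\le\mathbb E\,\ell_t(A)$ for every fixed base $A$. Lemma 6 then gives

$$R_T\le8d+\mathbb E\sum_r(3B\eta_rM_r+Y_r).$$

For $t$ in phase $r$ we have $t_r\ge t$ and $d\gamma_r\le t^{-2}$. Let $x_t$ and $y_t$ refer to the state used in round $t$. For an absolute constant $K$,

$$R_T\le Kd+K\,\mathbb E\sum_{t=1}^T\frac1{\sqrt t}\Big(\sum_{i\notin A^*}\sqrt{x_{t,i}}+\sqrt{md}\,\chi(y_t)\Big). \tag{12}$$

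**Part (b).** The expression in parentheses is at most $2\sqrt{md}$. If $T\ge N$, then $d\le\sqrt{mdT}$ and the claim follows. If $T<N$, then $R_T\le mT\le\sqrt{mdT}$.

**Part (c).** Let $D=\mathbb E\sum_t\sum_{i\notin A^*}\Delta_ix_{t,i}$. By (1) and Lemma 3, $D\le R_T+\mathcal C+O(1)$. For $\alpha,\beta>0$ and $z\ge0$,

$$\alpha\sqrt z-\beta z\le\frac{\alpha^2}{4\beta},\qquad \alpha\chi(z)-\beta z\le\alpha e^{-\beta/\alpha}.$$

Fix $\varepsilon\in(0,1/2]$. In (12), apply the first inequality to each $x_{t,i}$ with $\beta=\varepsilon\Delta_i/2$, and the second to $y_t$ with $\beta=\varepsilon\Delta_{\min}/2$. The linear terms add up to at most $\varepsilon D$. The remainders from the first inequality add up to $O(\varepsilon^{-1}\sum_{i\notin A^*}\log T/\Delta_i)$. With $\sigma=K\sqrt{md}$, those from the second add up to at most

$$\int_0^\infty\frac{\sigma}{\sqrt t}\,e^{-\beta\sqrt t/\sigma}\,dt=\frac{2\sigma^2}\beta\lesssim\frac{md}{\varepsilon\Delta_{\min}}.$$

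Since $d\le Q$, we obtain $R_T\le O(Q/\varepsilon)+\varepsilon(R_T+\mathcal C)$, and hence $R_T\lesssim Q/\varepsilon+\varepsilon\mathcal C$. Choosing $\varepsilon=\min\{1/2,\sqrt{Q/\mathcal C}\}$, or $\varepsilon=1/2$ when $\mathcal C=0$, completes the proof. ∎
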